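# Capacity of Spike-Timing Learning of Grid Fields under Hippocampal Remapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feed-forward theories derive grid cells from Hebbian plasticity of place cell synapses. Because place cells remap, one set of weights has to encode many grids. Here we determine how many it can hold in the mean-field model of Monsalve-Mercado and Leibold, extended to $M$ independently remapped periodic arenas. Stable states are local minima of the learning energy. Suppose that learning time is divided in fixed proportions, the maps satisfy a regularity condition, and at most 40% of the weights are non-zero. Then $m$ grids comparable to the strongest map are stable only if the fraction of non-zero weights is exponentially small in $m$. A preference of strength $\beta$ for weakly mapped environments changes this law. For a zero-mean kernel, purely quadratic weight decay, an arena commensurate with a hexagonal lattice, and $1\ll\beta\ll M$, each map of every stable state is either flat or an exactly hexagonal grid. About half of the weights are then non-zero, and the number of grids is of order $\min(M,\beta^2)$. The kernel need not be narrow-band.

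---

The hexagonal firing patterns of entorhinal grid cells [1] can be learned from place cell input [2–4]. Monsalve-Mercado and Leibold [5] identified a mechanism for this: spike-timing-dependent plasticity converts phase precession into a Mexican-hat interaction between synapses. They found hexagons and stripes numerically, and noted that the positivity of the weights obstructs a bifurcation analysis of the choice between them. Like most related theories (see [6] for a review), theirs treats a single environment. Place cells, however, form nearly independent maps of different rooms [7], whereas a grid cell remains a grid cell and only shifts and rotates its pattern [8]. A feed-forward origin of grids therefore requires the same synapses to support a hexagonal pattern under many unrelated arrangements of their inputs.

Interleaved learning has been simulated for two environments in an adaptation model [9], and multiple maps have been studied in recurrent networks with prescribed connections [10–12]. We are not aware of a capacity theorem for the feed-forward learning process itself. In this Letter we prove two. With a fixed learning schedule, and under the conditions of Theorem 1, the environments compete and capacity is logarithmic in the inverse fraction of active synapses. With a weak preference for poorly mapped environments, and under the conditions of Theorem 2, all non-flat maps of all stable states are hexagonal, and they can extend to every environment.

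Both results rest on one observation. Seen from one environment, the others smooth the positivity constraint and turn it into a small quadratic non-linearity. That such a term favors triads of waves is classical [13], and it was proposed as the effect of positivity in [4]. The competition between environments is related to the instability of mixture states in associative memories [14,15]. Here we derive the quadratic term from the hard constraint and control the errors.

***Model.*** The arena $A$ is a flat two-dimensional torus with normalized area. In each of $M$ environments, every place cell has one field, with independent and uniformly distributed centers. In the limit of many cells, a synapse is labeled by $x=(x_1,\dots,x_M)\in A^M$ and has weight $J(x)\ge0$. Brackets denote averages, and $\bar J=\langle J\rangle$. Let $J_n(x_n)$ be the average of $J$ over all other coordinates. The firing rate in environment $n$ is $J_n$ smoothed by the place field envelope, so we call $f_n=J_n-\bar J$ the *map* of that environment.

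Let environment $n$ receive the share $p_n/M>0$ of the learning time, so that $\sum p_n=M$. After rescaling $t$, $J$ and the soft bound $K\geq0$, the weight equation of [5] becomes

$$\partial_tJ=u+J(K-J),\qquad u=\sum_n p_n(\Gamma*J_n)(x_n),\tag{1}$$

subject to $J\ge0$. We assume that the periodized kernel $\Gamma$ is real analytic, that its Fourier coefficients $\hat\Gamma(k)$ are real and depend only on $|k|$, and that

$$\Gamma(0)>0,\qquad \lambda:=\max_{k\ne0}\hat\Gamma(k)>0 .$$

The Mexican-hat kernels of [5] have these properties in all sufficiently large arenas. We put $\Lambda=\max_{k\neq0}|\hat\Gamma(k)|/\lambda$ and decompose

$$u=\theta+\sum_nX_n(x_n),\qquad\theta=M\hat\Gamma(0)\bar J,\qquad X_n=p_n\Gamma*f_n .$$

The *drives* $X_n$ are independent, mean-zero random variables on $A^M$.

We compare two schedules. In a *fixed* schedule the $p_n$ are constants. In the *novelty* schedule, an environment receives less time the more pronounced its map is:

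$$p_n=\frac{M e^{-\beta q_n}}{\sum_{n'}e^{-\beta q_{n'}}},\qquad q_n=\langle f_n\,\Gamma*f_n\rangle .\tag{2}$$

This feedback is our addition to the model, in the spirit of prioritized replay [16]. For a fixed schedule we set $\beta=0$ in all estimates below. In both cases eq. (1) is a constrained gradient descent of

$$\mathcal E=\langle U(J)\rangle-\tfrac M2\hat\Gamma(0)\bar J^2-\tfrac12\mathcal W,\qquad U(J)=\tfrac13J^3-\tfrac K2J^2,$$

where $\mathcal W=\sum p_nq_n$ or $\mathcal W=-\frac M\beta\ln\big(\frac1M\sum e^{-\beta q_n}\big)$, respectively.

A state is *stable* if it is a local minimum of $\mathcal E$ among non-negative functions in $L^3(A^M)$. This includes robustness against resetting a small fraction of the weights, and so excludes states that persist at $K>0$ only through the hysteresis of single synapses. Global minima exist, because $\mathcal E$ is coercive and, if $K=0$, weakly lower semicontinuous; we use their existence only for $K=0$.

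Changing $J$ on small sets shows that in a stable state $J(x)$ minimizes $U(y)-u(x)y$ over $y\ge0$, for almost every $x$. If $K=0$, or if the analytic function $u$ is not constant, this gives

$$J=\phi(u),\qquad \phi(u)=\begin{cases}0,&u\le u_0:=-3K^2/16,\\ K/2+\sqrt{K^2/4+u},&u>u_0 .\end{cases}\tag{3}$$

In particular, $J_n$ is then a non-decreasing function of $X_n$, and the map is flat ($f_n=0$) exactly when $X_n=0$.

***Capacity.*** Let $\nu$ be the fraction of non-zero weights. We measure the strengths of the maps and their effective number by

$$a_n=\|X_n\|_2,\qquad a=\max_n a_n,\qquad\sigma^2=\sum_na_n^2,\qquad m_{\rm eff}=\sigma^2/a^2 .$$

A non-zero drive has shape $Y_n=X_n/a_n$ and skewness $\langle Y_n^3\rangle$. For $B\geq1$, we call it *$B$-regular* if

$$|Y_n|\le B\qquad\text{and}\qquad|\langle e^{itY_n}\rangle|\le B|t|^{-1/B}\quad(t\ne0).$$

The ideal grid is

$$H(x)=\sqrt{2/3}\,\sum_{j=1}^3\cos k_j\cdot(x-x_0),\qquad |k_j|=k_m,\quad k_1+k_2+k_3=0.\tag{4}$$

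It has skewness $\sqrt{2/3}$. Its critical points are non-degenerate, so it is $B$-regular with an absolute constant $B$.

We call the arena *commensurate* if its period lattice is invariant under rotation by $60^\circ$ and the maximum $\lambda$ is attained at a single wave number $k_m$. Such an arena may be arbitrarily large. It admits stripes, rhombic patterns and honeycombs at the same wave number.

**Theorem 1 (fixed schedule).** *Consider a stable state whose drives do not all vanish, and suppose that*

$$\nu\le2/5,\qquad\text{or}\qquad K=0\ \text{ and }\ \hat\Gamma(0)\le0 .\tag{5}$$

*(a) If all non-zero drives are $B$-regular and at least one has skewness $\ge1/B$, then*

$$m_{\rm eff}\le C\ln(2/\nu),\tag{6}$$

*where $C$ depends only on $B$ and $\Lambda$.*

*(b) If $K=0$, all $p_n=1$ and the arena is commensurate, then (6) holds without any assumption on the drives, with $C=C(A,\Gamma)$. If also $\hat\Gamma(0)=0$, then $m_{\rm eff}\le C(A,\Gamma)$.*

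*(c) The logarithm cannot be improved. If $K=0$, all $p_n=1$ and $\hat\Gamma(0)<0$, then global minima satisfy $m_{\rm eff}\ge cM$ and $\nu\ge e^{-CM}$, with $c,C>0$ depending only on $A$ and $\Gamma$.*

If $m$ maps have at least half the strength of the strongest, eq. (6) gives $\nu\le2e^{-m/4C}$. In part (a), this bound is uniform in $M$, $K$, the schedule, and the size and shape of the torus.

For the second theorem, let $g$ be the standard Gaussian density and put

$$c_0=\int_0^\infty\!\xi^{1/2}g\,d\xi\approx0.411,\qquad c_1=\int_0^\infty\!\xi^{3/2}g\,d\xi\approx0.430,$$

$$b=c_1^4\lambda^3\beta,\qquad m_*=24(c_1/c_0)^2\,b^2\approx26.3\,b^2 .$$

**Theorem 2 (novelty schedule).** *Let $K=0$ and $\hat\Gamma(0)=0$, and let the arena be commensurate. For every $\eta>0$ there is $\beta_0=\beta_0(A,\Gamma,\eta)$ such that, if $\beta_0\le\beta\le M/\beta_0$, every stable state has the following properties.*

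*(a) The number $m$ of non-flat maps satisfies*

$$\min\{M,(1-\eta)m_*\}\le m\le(4+\eta)m_* .$$

*(b) For each non-flat map there is a grid $H_n$ of the form (4) with*

$$\Big\|\frac{\sqrt m}{c_1^2\lambda}\,f_n-H_n\Big\|_\infty\le\eta .$$

*The map $f_n$ is exactly invariant under the translations and rotations that preserve $H_n$.*

*(c) The active fraction satisfies $|\nu-\frac12|\le\eta$.*

*In particular, if $M\le(1-\eta)m_*$, every stable state is a hexagonal grid in every environment.*

The condition $\hat\Gamma(0)=0$ is one linear constraint on the learning window, and corresponds to the zero-mean input of [3].

***Positivity constraint.*** We argue along sequences of stable states. A sequence is *diffuse* if (5) holds, the non-zero drives are $B$-regular for a fixed $B$, $\Lambda$ is bounded, and $m_{\rm eff}/\ln(2/\nu)\to\infty$. Statements about a sequence refer to its late members, and all estimates are uniform in the environment indices.

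For a set $I$ of at most two environments, define the susceptibility

$$D_I(y)=\frac{d}{dy}\Big\langle\phi\Big(y+\theta+\sum_{n\notin I}X_n\Big)\Big\rangle,\qquad\kappa_I=(\ln D_I)'(0).$$

**Lemma 1.** *Along a diffuse sequence, $D_I$ is positive and twice differentiable on $|y|\le\sigma$, with*

$$|(\ln D_I)''|\le C/\sigma^2,\qquad\kappa_I\ge c/\sigma,\qquad\kappa_Ia\to0 .$$

*If $K=\theta=0$, then $\sigma^{1/2}D_I(0)\to c_1$ and $\sigma\kappa_I\to c_0/(2c_1)$.*

*Proof.* We use Cramér's exponential tilting [17]. Measure $u$ in units of $\sigma$, so that $\sigma=1$ and $a\to0$. Put $S=\sum X_n$ and $z=u_0-\theta$. Then $\nu$ is the probability that $S>z$. In the first case of (5), the central limit theorem gives $z\ge1/5$. In the second, $z\ge0$. Hoeffding's inequality $\nu\le e^{-z^2/2B^2}$ shows that $za\to0$.

Tilt the probability measure by $e^{\tau S}$. The drives remain independent, and their variances are $a_n^2(1+o(1))$ as long as $\tau a\to0$. The derivative of the tilted mean of $S$ is its tilted variance. We can therefore choose $\tau=z(1+o(1))$ so that this mean equals $z$.

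Let $\varphi_n$ be the tilted characteristic function of $Y_n$. On $[-B,B]$, the factor $e^{\tau a_ny}$ extends to a compactly supported function with uniformly bounded derivatives of each order. Hence $\varphi_n$ is the convolution of the untilted characteristic function with a uniformly rapidly decreasing function, and $|\varphi_n(t)|\le C|t|^{-1/B}$. Iterating the standard inequality $1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2)$ gives $1-|\varphi_n(t)|^2\ge ct^2$ on bounded intervals. Together these bounds give

$$|\varphi_n(t)|\le(1+t^2)^{-c}\quad\text{for all }t.$$

By concavity of the logarithm, a product that omits at most four environments obeys

$$\prod|\varphi_n(a_nt)|\le(1+a^2t^2)^{-c(1-4a^2)/a^2}.\tag{7}$$

For any fixed $\ell$, the right side is eventually at most $C_\ell(1+t^2)^{-\ell}$.

Consider the tilted characteristic function of $\sum_{n\notin I}X_n-z$, a variable with mean $O(a)$. By the central limit theorem and boundedness of fourth moments, this function and its first two derivatives converge pointwise to those of the Gaussian. They are bounded by $C(1+t^2)$ times the right side of (7), since a centered factor has first and second derivatives at most $2a_n^2|t|$ and $2a_n^2$. Dominated convergence and Fourier inversion show that the tilted density $g_I$ satisfies

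$$\sup_\xi\,(1+\xi^2)\,|(g_I-g)^{(j)}(\xi)|\to0,\qquad j=0,1,2.\tag{8}$$

Undoing the tilt gives

$$D_I(y)={\rm const}\cdot e^{\tau y}R(y),\qquad R(y)=\int_{[0,\infty)} g_I(\xi-y)\,d\pi(\xi),$$

where $d\pi\propto e^{-\tau\xi}d\phi(u_0+\xi)$ is normalized by $\pi[0,1]=1$. Since $\phi$ is increasing and concave above $u_0$, we have $\pi(j,j+1]\le1$ for every integer $j\geq1$. By (8), on $|y|\le1$ the function $R$ is bounded below, and $R,R',R''$ are bounded. This bounds $(\ln D_I)''$ and yields

$$\kappa_I=\tau+\frac{\int\xi g\,d\pi}{\int g\,d\pi}+o(1).$$

The quotient lies in $[0,C]$, so $\kappa_Ia\to0$. If $\tau\ge1/6$, then $\kappa_I\ge c$. Otherwise $K=0$ and $d\pi\propto e^{-\tau\xi}\xi^{-1/2}d\xi$, so the quotient itself is bounded below.

Finally, if $K=\theta=0$, then $\tau=0$ and $D_I(y)=\int_0^\infty g_I(\xi-y)\,d\sqrt\xi$. Hence $D_I(0)\to c_1$ and $D_I'(0)\to c_0/2$. ∎

***Stability of a single map.*** Write $D_n$ and $\kappa_n$ for $I=\{n\}$, and define

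$$\chi=D_\emptyset(0),\qquad d_n=D_n(X_n),\qquad\epsilon_n=\kappa_na_n,\qquad r_n=\chi\lambda p_n .$$

Then $\langle d_n\rangle=\chi$, and Lemma 1 gives $a_n/\sigma\le C\epsilon_n\to0$. Expanding $\ln D_n$ and using $\langle X_n\rangle=0$, we find

$$D_n(a_ny)=\chi\,[1+\epsilon_ny+O(\epsilon_n^2)],\qquad|y|\le B.\tag{9}$$

Let $L$ be convolution with $\Gamma/\lambda$ on mean-zero functions. For a non-flat map, integrating (9) and using $X_n=p_n\Gamma*f_n$ gives

$$v_n:=\frac{f_n}{\chi a_n}=Y_n+\frac{\epsilon_n}2(Y_n^2-1)+O(\epsilon_n^2),\qquad Y_n=r_nLv_n,\tag{10}$$

with a remainder that is uniform on $A$. The positivity constraint has become a small quadratic term of positive sign.

We next need the second variation. Along variations $\psi_n$ of the $J_n$, the second derivative of $\mathcal E-\langle U(J)\rangle$ equals $-Q(\psi)-\frac{2\beta}M\big(\sum\langle\psi_nX_n\rangle\big)^2$, where

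$$Q(\psi)=\sum_n\Big[p_n\langle\psi_n\,\Gamma*\psi_n\rangle-\frac{2\beta}{p_n}\langle\psi_nX_n\rangle^2\Big].\tag{11}$$

In particular, it is at most $-Q(\psi)$.

**Lemma 2.** *Put $\Theta=\chi\max_n(\lambda p_n+\beta a_n^2/p_n)$. Along a diffuse sequence, for every $n$ and every bounded mean-zero function $v$ on $A$,*

$$\Big\langle\frac{\chi v^2}{d_n}\Big\rangle\ge r_n\langle vLv\rangle-\frac{2\beta\chi}{p_n}\langle vX_n\rangle^2-C\Theta\epsilon_n^2\|v\|_2^2 .\tag{12}$$

*Proof.* Consider $J^t=\phi(u+tw(x_n))$ with $w=v/d_n$. These weights are non-negative and converge to $J$ in $L^3$ as $t\to0$. The minimizing property of $\phi$ gives

$$U(J^t)-U(J)-u(J^t-J)=\int_0^{tw}[\phi(u+tw)-\phi(u+y)]\,dy .$$

Averaging first over the other coordinates and then over $x_n$ gives $\frac{t^2}2\langle v^2/d_n\rangle+o(t^2)$. The marginals of $J^t$ have derivatives

$$\psi_n=v,\qquad\psi_{n'}=\big\langle v\,D_{\{n,n'\}}(X_n+X_{n'})/d_n\big\rangle_{x_n}\quad(n'\ne n),$$

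all of mean zero. Stability therefore requires $\langle v^2/d_n\rangle\ge Q(\psi)$.

For $D=D_{\{n,n'\}}$, Lemma 1 gives

$$D(y+y')=\frac{D(y)D(y')}{D(0)}\,e^{O(|yy'|/\sigma^2)} .$$

Since $d_n$ is the average of $D(X_n+X_{n'})$ over $x_{n'}$, the ratio $D(X_n+X_{n'})/d_n$ equals a function of $x_{n'}$ alone up to $O(a_na_{n'}/\sigma^2)$. That function contributes nothing to $\psi_{n'}$, because $\langle v\rangle=0$. Thus

$$\sum_{n'\ne n}\|\psi_{n'}\|_2^2\le C\|v\|_2^2\,a_n^2/\sigma^2\le C\epsilon_n^2\|v\|_2^2 .$$

Inserting this in (11) proves (12). ∎

Let $\mathcal H$ be the space of critical modes, on which $L=1$. Its dimension is finite and at least two. For a fixed schedule, choose $n$ with the largest $p_n$ and a unit vector $v\in\mathcal H$. Then (12) reads $1+o(1)\ge\Theta(1-o(1))$, so $\Theta$ is bounded. For the novelty schedule we will verify boundedness separately.

Whenever $\Theta$ is bounded, a unit vector $v\in\mathcal H$ orthogonal to $X_n$ gives

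$$r_n\le1+o(1)\ \text{ for all }n,\qquad r_n\le1\ \text{ for flat maps.}\tag{13}$$

For a non-flat map we may also take $v=v_n$. By (9) and (10), the left side of (12) is then $1+O(\epsilon_n^2)$, whereas

$$r_n\langle v_nLv_n\rangle=\langle v_nY_n\rangle=1+\tfrac12\epsilon_n\langle Y_n^3\rangle+O(\epsilon_n^2).$$

Hence

$$\frac{\epsilon_n}2\langle Y_n^3\rangle\le(1+o(1))\,\frac{2\beta\chi a_n^2}{p_n}+C\epsilon_n^2 .\tag{14}$$

*Proof of Theorem 1(a).* If no constant $C$ existed, there would be a diffuse sequence in which some drive has skewness at least $1/B$. With $\beta=0$, eq. (14) gives $\langle Y_n^3\rangle\le C\epsilon_n\to0$, a contradiction. ∎

***Pattern selection.*** From now on $A$ and $\Gamma$ are fixed, and constants may depend on them. The term that destabilizes the amplitude of a map also selects its shape.

**Lemma 3.** *Consider a diffuse sequence with bounded $\Theta$ in a commensurate arena. For every non-flat map there is a grid $H_n$ of the form (4) such that*

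$$\|Y_n-H_n\|_\infty\to0,\qquad1-r_n=\tfrac12\epsilon_n\big(\sqrt{2/3}+o(1)\big).\tag{15}$$

*Moreover, $f_n$ is exactly invariant under the translations and rotations that preserve $H_n$.*

*Proof.* Choose any non-flat map from each state and drop its index. It suffices to prove the claims along a subsequence of any given subsequence.

Let $P$ project onto $\mathcal H$, and put $h=PY$. On the orthogonal complement of $\mathcal H$ we have $L\le1-c$, so by (13) the operator $1-rL$ has a bounded inverse there. Eq. (10) gives $Y-h=O(\epsilon)$ in $L^2$. The same bound holds uniformly, because $L$ maps $L^2$ into $L^\infty$. Projecting (10) onto $\mathcal H$ gives $(1-r)h=\frac12r\epsilon P(h^2)+O(\epsilon^2)$. Therefore

$$1-r=\tfrac12\epsilon\langle h^3\rangle+O(\epsilon^2),\qquad P(h^2)=\langle h^3\rangle h+O(\epsilon).$$

For a unit vector $v\in\mathcal H$ orthogonal to $h$, eq. (12) now gives $\langle hv^2\rangle\le\frac12\langle h^3\rangle+O(\epsilon)$.

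Pass to a limit $h$, which has norm one, and put $s=\langle h^3\rangle$. The symmetric operator $Tv=P(hv)$ on $\mathcal H$ satisfies

$$Th=sh,\qquad T\le s/2\ \text{ on }h^\perp .$$

Its matrix entries in the Fourier basis are $\hat h(k-k')$, so its trace is zero. It does not vanish, because in a commensurate arena every critical wave vector is a difference of two others. Hence $T$ has a positive eigenvalue. It follows that $s>0$ and that $s$ is a simple eigenvalue.

Split the critical wave vectors into orbits under rotation by $60^\circ$. Three vectors of equal length can sum to zero only within one orbit. The component of $h$ on each orbit therefore satisfies $Tv=sv$, and by simplicity only one component is non-zero. Write

$$h=\sum_{j=1}^3z_je^{ik_j\cdot x}+{\rm c.c.},\qquad k_1+k_2+k_3=0 .$$

The equation $Th=sh$ reads $2\bar z_2\bar z_3=sz_1$, together with its cyclic permutations. Thus $s|z_j|^2=2\overline{z_1z_2z_3}$ for each $j$. The moduli are equal and the product is positive, so $h$ has the form (4) and $s=\sqrt{2/3}$. This proves (15).

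For the symmetry statement we need the spectrum of $T$. With the origin at $x_0$, it acts on the coefficients of this orbit by $(Tv)_1=\frac s2(\bar v_2+\bar v_3)$ and cyclically, and it vanishes on the other orbits. Real coefficients give the eigenvalues $s,-s/2,-s/2$, and imaginary ones give $-s,s/2,s/2$. The eigenspace for $s/2$ is spanned by the two components of $\nabla h$.

Let $H$ be the translate of $h$ closest to $Y$ in $L^2$, so that $Y\perp\nabla H$. Let $\rho$ be a translation or rotation preserving $H$. It is an isometry of the arena and commutes with $L$. The difference $Z=Y-Y\circ\rho$ is orthogonal to $\nabla H$. Integrating (9) between $Y\circ\rho$ and $Y$ gives

$$Z=rL\big[(1+\epsilon H+o(\epsilon))Z\big].$$

Suppose that $Z\ne0$ along a subsequence, and normalize it in $L^2$. As before, $Z-PZ=O(\epsilon)$. Projecting onto $\mathcal H$ and dividing by $\epsilon$ shows that a limit point is a unit vector with $TZ=\frac s2Z$ and $Z\perp\nabla h$. This is impossible. Hence $Y$ is invariant, and so is $f$, which is a function of $Y$. ∎

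***Regularity of stable states.*** So far, regularity of the drives has been an assumption. For $K=0$ it follows from stability.

We first record some bounds for the novelty schedule with $K=\hat\Gamma(0)=0$. Since $f_n$ increases with $X_n$, we have $p_nq_n=\langle X_nf_n\rangle\ge0$. The $p_n$ decrease with $q_n$, and the maps are mutually orthogonal projections of $J$. Therefore

$$\langle J^3\rangle=\langle uJ\rangle=\sum p_nq_n\le\sum q_n\le\lambda\sum\|f_n\|_2^2\le\lambda\langle J^2\rangle .$$

It follows that $\|J\|_3\le\lambda$. Together with Jensen's inequality, this gives

$$\sum\|f_n\|_2^2\le\lambda^2,\qquad p_n=\bar p\,e^{-\beta q_n},\qquad1\le\bar p\le e^{\beta\lambda^3/M}.\tag{16}$$

**Lemma 4.** *Let $K=0$. Suppose that all $p_n=1$, or that the novelty schedule is used with $\hat\Gamma(0)=0$ and $\beta/M$ sufficiently small. In every stable state, $\langle\phi'(u)\rangle\le C$ and all non-zero drives are $B$-regular, with $B$ and $C$ depending only on $A$ and $\Gamma$. Here $\phi'(u)=1/(2J)$ where $J>0$, and $\phi'(u)=0$ elsewhere.*

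*Proof.* Perturbations of both signs are allowed on $\Omega=\{J>\delta\}$, for any $\delta>0$. Stability gives $\langle2J\psi^2\rangle\ge Q(\psi)$ for bounded $\psi$ supported there, with $\psi_n$ the marginals of $\psi$. Hence the operator $\mathcal T$ on $L^2(\Omega)$ with kernel

$$\frac1{2\sqrt{J(x)J(y)}}\sum_n\Big[p_n\Gamma(x_n-y_n)-\frac{2\beta}{p_n}X_n(x_n)X_n(y_n)\Big]$$

satisfies $\mathcal T\le1$. It is of trace class, since $\hat\Gamma$ is summable. Put $\chi_\delta=\langle1_\Omega/(2J)\rangle$. For the novelty schedule, (16) gives $\sum\|X_n\|_\infty^2/p_n\le C$. In both cases, therefore,

$${\rm tr}\,\mathcal T\ge\chi_\delta\,[M\Gamma(0)-C\beta]\ge\tfrac12\chi_\delta M\Gamma(0).$$

Choose a symmetric set of $\ell$ wave vectors outside of which $\sum|\hat\Gamma(k)|\le\Gamma(0)/4$. Then $\mathcal T$ is the sum of a symmetric operator of rank at most $(\ell+1)M$ and a remainder of trace norm at most $\chi_\delta M\Gamma(0)/4$. Taking the trace separately on the range of the first operator and on its orthogonal complement gives

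$${\rm tr}\,\mathcal T\le(\ell+1)M+\tfrac14\chi_\delta M\Gamma(0).$$

Thus $\chi_\delta\le4(\ell+1)/\Gamma(0)$, and $\delta\to0$ proves the first claim.

Differentiating $\max(J,\delta)$ in $x_n$ and letting $\delta\to0$ gives

$$\|\nabla f_n\|_1\le\langle\phi'(u)\rangle\,\|\nabla X_n\|_\infty .$$

By the Poincaré inequality, $X_n/\|\nabla X_n\|_\infty$ is the convolution of $\Gamma$ with a mean-zero measure of total variation at most $C$. The set of such convolutions whose gradient has supremum norm one is compact in $C^\infty$. It consists of non-constant analytic functions, so on this set the $L^2$ norm is bounded below and the supremum norm is bounded above.

At every point, each of these functions has a non-zero derivative of some order $j\geq1$. Van der Corput's estimate [18] states that $|\int e^{itY}\zeta|\le C|t|^{-1/j}$ for a smooth cutoff $\zeta$ on whose support a derivative of $Y$ of order $j$ stays away from zero, uniformly under small $C^{j+1}$ changes of $Y$. A partition of unity and compactness give a common $B$. ∎

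If in addition $\hat\Gamma(0)=0$ and $\sigma>0$, then $u$ has mean zero and $\langle u^4\rangle\le(3+B^2)\sigma^4$. Hölder's inequality gives $c\sigma\le\|u\|_1=2\langle u_+\rangle\le2\sigma\sqrt\nu$, where $u_+=\max(u,0)$. Thus

$$\nu\ge c.\tag{17}$$

*Proof of Theorem 1(b).* By Lemma 4, a sequence violating (6) for larger and larger $C$ is diffuse. Lemma 3 shows that its non-zero drives have skewness tending to $\sqrt{2/3}$, which contradicts (14). The last assertion follows from (17). ∎

*Proof of Theorem 1(c).* Since $\Gamma(0)>0$, a bounded probability density $\zeta$ supported in a small disk has $\langle\zeta\,\Gamma*\zeta\rangle>0$. Optimizing $t$ in the trial state $J=t\prod_n\zeta(x_n)$ gives $\min\mathcal E\le-e^{-CM}$.

At a minimum, $\mathcal E=-\langle J^3\rangle/6$. Moreover $J^2\le M\|\Gamma\|_\infty\bar J$, so $J\le M\|\Gamma\|_\infty$. These facts imply $\nu\ge e^{-CM}$ with a larger $C$.

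Next, $\langle uJ\rangle\ge0$ implies $\sum\|X_n\|_\infty\ge M|\hat\Gamma(0)|\bar J$. Lemma 4 and the Cauchy–Schwarz inequality give $\sigma^2\ge cM\bar J^2$. Since $a\le2\|\Gamma\|_\infty\bar J$, we obtain $m_{\rm eff}\ge cM$. ∎

***Number of grids.*** To prove Theorem 2, take any sequence of stable states with $\beta\to\infty$ and $\beta/M\to0$. We show first that it is diffuse, and then determine the strengths of its maps.

The state $J=0$ is unstable, because $J=t(1+\cos k\cdot x_1)$ with a critical $k$ has energy $-\lambda t^2/4+O(t^3)$. Hence $\sigma>0$. Lemma 4 and Jensen's inequality on $\{u>0\}$ give

$$C\ge\langle\phi'(u)\rangle\ge\tfrac12\nu^{3/2}\sigma^{-1/2}.$$

By (17), $\sigma\ge c$.

Write $f_n=F(X_n)$ with $F$ non-decreasing. Apply Chebyshev's association inequality separately on $\{X_n>0\}$ and $\{X_n<0\}$. Since $X_n$ and $f_n$ have mean zero, this gives

$$\langle X_nf_n\rangle=\big\langle|X_n|\,|f_n-F(0)|\big\rangle\ge\tfrac12\|X_n\|_1\|f_n-F(0)\|_1\ge\tfrac14\|X_n\|_1\|f_n\|_1 .$$

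Combining this with $\|X_n\|_\infty\le Cp_n\|f_n\|_1$ and (16), we find

$$a_n^2/p_n\le Cp_nq_n=C\bar p\,q_ne^{-\beta q_n}\le C/\beta .$$

Thus $a\to0$, and the sequence is diffuse by Lemma 4 and (17). Since $\chi=\langle\phi'(u)\rangle\le C$, the quantity $\Theta$ is bounded. Lemma 3 therefore applies and gives the shape and exact symmetry of every non-flat map. The central limit theorem gives $\nu\to1/2$, which is part (c).

By (13) and $\max p_n\ge1$, we have $\chi\lambda\le1+o(1)$. For non-flat maps, $r_n\to1$ by (15), while $p_n\le\bar p\to1$. Hence $\chi\lambda\to1$, and for these maps

$$p_n\to1,\qquad\beta q_n=(1+o(1))\,\beta\chi a_n^2\to0 .$$

Lemma 1 now gives $\sigma\to c_1^2\lambda^2$ and $\kappa_n=(1+o(1))\kappa$, where $\kappa=c_0/(2c_1\sigma)$. In particular, $\beta\chi\sigma^2=(1+o(1))b$. Define

$$a_*=\frac{\kappa\sqrt{2/3}}{2\beta\chi},\qquad\text{so that}\qquad\frac{\sigma^2}{a_*^2}=\frac{6(\beta\chi\sigma^2)^2}{(\kappa\sigma)^2}=(1+o(1))\,m_* .$$

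Eq. (14) says that every non-flat map has

$$a_n\ge(1-o(1))\,a_*/2.\tag{18}$$

Since $\sum a_n^2=\sigma^2$, this proves $m\le(4+o(1))m_*$.

For the lower bound, write $r_n=r_0e^{-\beta q_n}$ with $r_0=\chi\lambda\bar p$. Taking logarithms and using (15) gives, for every non-flat map,

$$a_n^2-a_*a_n+o(a_n^2)=\frac{\ln r_0}{\beta\chi}.\tag{19}$$

If some map is flat, then $r_0\le1$ by (13). In that case (19) gives $a_n\le(1+o(1))a_*$, and hence $m\ge(1-o(1))m_*$. Otherwise $m=M$. This proves part (a).

Finally, subtract (19) for the smallest non-zero strength $a'$ from (19) for the largest strength $a$:

$$(a-a')(a+a'-a_*)=o(a^2).$$

By (18), the second factor is at least $a-a'-o(a)$. Thus $a'/a\to1$, and all non-zero strengths equal $(1+o(1))\sigma/\sqrt m$. Eqs. (10) and (15), together with $\chi\sigma\to c_1^2\lambda$, complete the proof of part (b). ∎

***Conclusion.*** With many remapped environments, the positivity constraint acts through a single quadratic term. This term selects hexagons, and it also makes the environments compete. Under a fixed schedule and the conditions of Theorem 1, many comparable grids are stable only when they rely on an exponentially small fraction of the place cells.

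In the setting of Theorem 2, a weak feedback overcomes the competition and leaves the selection of hexagons intact. The proof shows that $\beta q_n\approx b/m$, which is the relative preference for an unmapped over a mapped environment. For large $M$, a preference of $0.2/\sqrt M$ therefore makes every stable state hexagonal in all environments. Below $0.097/\sqrt M$, within the stated range of $\beta$, no stable state has this property. These numbers do not depend on the learning window, and the grid spacing is $4\pi/(\sqrt3k_m)$, set by the wave number of the linear theory.

We have classified local minima and have not proved that trajectories converge to them. The number of place cells is taken to infinity before $M$, and the constants $C$ and $\beta_0$ are not explicit. Theorem 2 is restricted to $K=0$, zero-mean kernels and commensurate arenas. Its grids are modulations of relative size $m^{-1/2}$, so a firing threshold would be needed to turn them into separate fields.

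---

**References**

[1] T. Hafting, M. Fyhn, S. Molden, M.-B. Moser, and E. I. Moser, Nature **436**, 801 (2005).

[2] E. Kropff and A. Treves, Hippocampus **18**, 1256 (2008).

[3] Y. Dordek, D. Soudry, R. Meir, and D. Derdikman, eLife **5**, e10094 (2016).

[4] B. Sorscher, G. C. Mel, S. Ganguli, and S. Ocko, Adv. Neural Inf. Process. Syst. **32** (2019).

[5] M. M. Monsalve-Mercado and C. Leibold, Phys. Rev. Lett. **119**, 038101 (2017); arXiv:1706.06914.

[6] W. Dorrell and J. C. R. Whittington, arXiv:2601.12424 (2026).

[7] C. B. Alme et al., Proc. Natl. Acad. Sci. USA **111**, 18428 (2014).

[8] M. Fyhn, T. Hafting, A. Treves, M.-B. Moser, and E. I. Moser, Nature **446**, 190 (2007).

[9] B. Si, E. Kropff, and A. Treves, Biol. Cybern. **106**, 483 (2012); arXiv:1203.3966.

[10] F. P. Battaglia and A. Treves, Phys. Rev. E **58**, 7738 (1998).

[11] D. Spalla, A. Dubreuil, S. Rosay, R. Monasson, and A. Treves, Neural Comput. **31**, 2324 (2019).

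[12] H. Agmon and Y. Burak, eLife **9**, e56894 (2020).

[13] S. Alexander and J. McTague, Phys. Rev. Lett. **41**, 702 (1978).

[14] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).

[15] Y. Roudi and A. Treves, Phys. Rev. E **67**, 041906 (2003).

[16] T. Schaul, J. Quan, I. Antonoglou, and D. Silver, arXiv:1511.05952 (2015).

[17] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975).

[18] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Ch. VIII, §2.2, Proposition 5.
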